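\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EqOd}{\mathrm{EqOd}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A Sharp Threshold for Fairness by Minority Collective Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minority that supplies training data can try to make a classifier fairer by changing its own labels. Ben-Dov, Samadi, Sanyal and \c{T}ifrea gave an impossibility result for this approach against logistic regression on a four-cluster model, assuming a vanishing minority and separable data. We determine what the best relabeling achieves for a minority of any fixed share $\beta<1/2$, without assuming separability. For Gaussian clusters with core signal $\mu$ and spurious signal $\psi$, we find the exact asymptotics of the smallest equalized-odds violation as the clusters move apart. Exact fairness is attainable when
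\[
\norm{\psi}^{2/3}+\big((1-2\beta)\norm{\psi}\big)^{2/3}<\norm{\mu}^{2/3},
\]
and unattainable when the inequality is reversed. If $\norm\psi\ge\norm\mu$, the best relabeling removes only a vanishing fraction of the violation, for every $\beta<1/2$. We also prove impossibility at fixed separation for general spherical noise, and give a necessary and sufficient condition for the smallest violation to tend to $1/2$ when the two signals are equally strong.
\end{abstract}

\section{Introduction}

Users who are treated unfairly by a learned model seldom have a say in how it is trained, but they often supply its labels. Algorithmic collective action (ACA)~\cite{hardt} studies the influence that this gives them. Ben-Dov et al.~\cite{bendov} proposed using ACA for fairness: members of a minority relabel their own data, and the firm trains as before. In their experiments this reduces the equalized odds (EqOd) violation but does not eliminate it. This paper asks whether a better strategy could.

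For example, suppose that a screening model uses one feature that indicates skill for all applicants, and a second feature whose association with skill is reversed in the minority. The model learns to rely on both, and makes more mistakes on minority applicants. To obtain equal error rates, the minority has to cancel the weight on the second feature using its labels alone.

The main impossibility result of~\cite{bendov}, Proposition~5.1 with formal version~C.3, concerns this situation. It considers $p$ majority and $m$ minority points in the plane, and relabelings that preserve linear separability. Under a size gap between the groups, it concludes that logistic regression converges to the majority's direction, and that EqOd tends to $1/2$ when the two features are equally strong. For Gaussian noise the size gap forces $m/p\le\exp(-\Omega(\sqrt{\log p}))$. The result therefore does not cover a minority that makes up a fixed share of the population, and its authors note that it stops short of a formal lower bound.

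\subsection{Our contributions}

\paragraph{Matching bounds for every minority share.}
Theorem~\ref{thm:main} gives the smallest violation over all relabelings for well-separated Gaussian clusters, including its leading constant. The lower bound allows every minority member to participate with full knowledge of the data. For equally strong features, the case considered in~\cite{bendov}, the best relabeling is asymptotically no better than doing nothing, even for a minority of $49\%$.

\paragraph{A sharp threshold for exact fairness.}
The same theorem locates the boundary at which impossibility ends. On the favorable side of it, we construct relabelings that give zero violation. They change a vanishing fraction of the labels, and flips from negative to positive suffice.

\paragraph{Sharp conditions for the earlier conclusions.}
Section~\ref{sec:limits} replaces the size gap by $m=o(p)$, in any dimension and without separability. It gives an explicit condition under which a minority of constant share fails at fixed separation. It also determines exactly when the smallest violation tends to $1/2$.

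\section{Minority Relabeling Against Logistic Regression}\label{sec:setting}

We first describe the data and the fairness metric, then the classifiers that a collective can induce, and finally the link to counterfactual fairness.

\subsection{Group fairness in the four-cluster model}

We use the data model of~\cite{bendov}, which follows~\cite{chaudhuri}. The label $y\in\{-1,1\}$ is uniform. The group $a\in\{-1,1\}$ is independent of $y$, and the minority $a=-1$ has probability $\beta<1/2$. The features are
\begin{equation}\label{eq:model}
x=y(\mu+a\psi)+\xi\in\R^d,\qquad d\ge2,
\end{equation}
where $\mu,\psi$ are nonzero and orthogonal and $\xi$ is independent of $(a,y)$. We write $\E_+$ and $\E_-$ for expectations within the majority and the minority, and set
\[
\delta=1-2\beta,\qquad u=\mu+\psi,\qquad v=\mu-\psi .
\]

\begin{assumption}\label{as:noise}
The density of $\xi$ is a positive nonincreasing function of $\norm\xi$, and $\E\norm\xi<\infty$.
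\end{assumption}

This assumption holds throughout, and $F$ denotes the distribution function of the coordinate $\xi_1$. By \emph{Gaussian noise} we mean $\xi\sim N(0,I_d)$. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

A parameter $\theta=(w,b)$ defines the classifier $h(x)=\sign(w\cdot x+b)$. Its violation of equalized odds~\cite{hps} is
\[
\EqOd(\theta)=\frac12\sum_{y}\big|\PP[h(x)=1\mid a=-1,y]-\PP[h(x)=1\mid a=1,y]\big| .
\]
For $w\ne0$ put $\hat w=w/\norm w$ and
\[
A=\hat w\cdot\mu,\qquad \Delta=\hat w\cdot\psi,\qquad B=b/\norm w .
\]
The cluster $(a,y)$ has \emph{margin} $A+a\Delta+yB$ and error rate $F(-A-a\Delta-yB)$. If $\Err_\pm$ are the error rates of the two groups, then
\begin{equation}\label{eq:eqod}
\EqOd(\theta)=\frac12\sum_y\big|F(-A+\Delta-yB)-F(-A-\Delta-yB)\big|=|\Err_--\Err_+| .
\end{equation}
Hence $\EqOd(\theta)=0$ if and only if $w\cdot\psi=0$. This equivalence also covers the constant classifiers $w=0$.

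\subsection{Classifiers that a collective can reach}

Let $z=yx$ and $\bar z=(z,y)$. Given $(a,y)$, the vector $z$ has the law of $\mu+a\psi+\xi$. Without collective action the firm minimizes $L(\theta)=\E\,\ell(\theta\cdot\bar z)$, where $\ell(s)=\log(1+e^{-s})$.

A \emph{relabeling} is a measurable function $f(z,y)\in[0,1]$, the probability that a minority member flips their label. Because $\ell(-s)=\ell(s)+s$, it changes the loss to
\begin{equation}\label{eq:loss}
L(\theta)+\theta\cdot\zeta_f,\qquad \zeta_f=\beta\,\E_-[f\bar z].
\end{equation}
This loss has a unique minimizer $\theta_f$ (Appendix~\ref{ap:sample}). With $\sigma(s)=1/(1+e^{-s})$, the minimizer is characterized by
\begin{equation}\label{eq:stat}
G(\theta_f)=\zeta_f,\qquad\text{where}\quad G(\theta)=(G_w,G_b)=\E\big[\sigma(-\theta\cdot\bar z)\,\bar z\big].
\end{equation}
Let $\cR$ be the set of all $\theta_f$, and let $\theta_0$ correspond to $f=0$. We compare
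\[
\EqOd^*=\inf_{\theta\in\cR}\EqOd(\theta)\qquad\text{with}\qquad \EqOd_0=\EqOd(\theta_0).
\]
These population quantities also govern collectives that choose their flips after seeing the whole training set.

\begin{proposition}[Informal; see Proposition~\ref{prop:sample}]
As the sample grows, the set of empirical risk minimizers under all $2^m$ labelings of the minority converges almost surely to $\cR$. If $\cR$ contains no constant classifier, their smallest violation converges to $\EqOd^*$.
\end{proposition}

\subsection{Counterfactual fairness}

The counterfactual~\cite{kusner} of a minority member is obtained from~\eqref{eq:model} by setting $a=1$ and keeping $y$ and $\xi$. The probability that this changes the prediction is the middle expression in~\eqref{eq:eqod}. Thus, in this model, the success of counterfactual signal erasure studied in~\cite{bendov} equals $1-\beta\,\EqOd(\theta)$. Our results determine its optimal value as well.

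\section{Optimal Minority Collective Action}\label{sec:main}

The answer depends on the minority share and on the relative strength $\gamma=\norm\psi/\norm\mu$ of the spurious feature. Let $\cC$ consist of $(0,0)$ and all pairs $(\nu,t)\in(0,\delta]\times(0,1)$ such that
\begin{equation}\label{eq:feas}
\gamma^2(1+\lambda\nu)^2+(1-\lambda t)^2+t^2\le1
\end{equation}
for some $\lambda>0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\beta,\gamma)=\inf_{(\nu,t)\in\cC}\frac{\artanh\delta-\artanh\nu}{1-t}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1/2)$ and $\gamma>0$. Let the noise be Gaussian, $\norm\mu=M$ and $\norm\psi=\gamma M$, in any dimension $d\ge2$. For large $M$, the set $\cR$ contains no constant classifier, and
\begin{equation}\label{eq:limits}
\lim_{M\to\infty}\frac{\EqOd_0}{\Phi(-M)}=\frac{1-2\beta}{\sqrt{\beta(1-\beta)}},
\qquad\quad
\lim_{M\to\infty}\frac{\EqOd^*}{\Phi(-M)}=2\sinh\Lambda .
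\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\gamma\ge1$, then $\EqOd^*/\EqOd_0\to1$.
\item[(b)] If $\gamma^{2/3}(1+\delta^{2/3})>1$, then
$\Lambda\ge\artanh\delta-\artanh\big((\gamma^{-2/3}-1)_+^{3/2}\big)>0$.
\item[(c)] If $\gamma^{2/3}(1+\delta^{2/3})<1$, then for all large $M$ some relabeling makes the firm learn exactly $\sign(\mu\cdot x)$, which has zero violation. Another relabeling, which flips only negative labels, gives zero violation and error $O(\Phi(-M))$. In both, each member flips with probability at most $e^{-\Omega(M^2)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. The unit $\Phi(-M)$ is the error of $\sign(\mu\cdot x)$, the most accurate linear classifier with zero violation. So~\eqref{eq:limits} measures the gap between the groups relative to the error that a fair firm would incur.

\paragraph{The critical minority share.}
By (b) and (c), exact fairness is attainable above, and unattainable below, the share
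\[
\beta_c(\gamma)=\frac12\Big(1-(\gamma^{-2/3}-1)_+^{3/2}\Big)_+ .
\]
Every fixed share suffices when $\gamma\le2^{-3/2}$. The critical share is about $27.5\%$ at $\gamma=1/2$, and no minority suffices when $\gamma\ge1$. Since the flip probabilities in (c) tend to zero, the threshold is unchanged if only a fixed random fraction $\alpha>0$ of the minority joins the collective.

\paragraph{Where the threshold comes from.}
Suppose that the collective aims for the fair weights $w=(1-t)\mu$. The gradient it must cancel has size about $e^{-(1-t^2)M^2/2}$ and direction $t\mu+\delta\psi$. The signed features of the flipped points must therefore average to $\lambda(t\mu+\delta\psi)$ for some $\lambda>0$. A subset of a Gaussian cluster whose average lies at distance $D$ from the center has mass at most $e^{-D^2/2}$. Comparing exponents gives~\eqref{eq:feas} with $\nu=\delta$, and optimizing over $t$ and $\lambda$ gives the astroid familiar from carrying a ladder around a corner. The lower bound has to show that no other weights or intercept do better.

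\paragraph{Who should flip.}
The one-sided strategy in (c) selects negative members by thresholding a linear score, whose direction is asymptotically
\[
\frac{\delta^{2/3}}{1+\delta^{2/3}}\,\mu-(1+\delta^{2/3})\,\psi .
\]
The spurious feature enters with a negative sign. In contrast, ranking by the majority's posterior, the idealized form of RB-prob~\cite{bendov}, uses the direction $\mu+\psi$. That ranking cannot give zero violation in this model with any budget (Appendix~\ref{ap:general}).

\section{Limitations at Fixed Separation and for Small Minorities}\label{sec:limits}

Theorem~\ref{thm:main} fixes the minority share and lets the separation grow. We now fix the separation or let the share vanish, which allows a direct comparison with~\cite{bendov}.

\paragraph{Removing separability.}
A new argument is needed here because the two main hypotheses of \cite[Proposition~C.3]{bendov} conflict. On the event used in its proof, the size gap makes each centered majority cluster extend at least $2\max\{\norm\mu,\norm\psi\}$ in every direction. This exceeds $\norm u$, so on that event the clusters centered at $\pm u$ are not linearly separable. Working with~\eqref{eq:stat} avoids the difficulty and recovers the limiting direction stated there.

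\begin{proposition}[Informal; see Proposition~\ref{prop:general}]
If $m=o(p)$, logistic regression converges to the direction $\mu+\psi$, uniformly over all relabelings. This fails for every positive minority share. Nevertheless, the violation stays bounded away from zero under all relabelings whenever
\begin{equation}\label{eq:cond}
(1-2\beta)\,\norm\psi\,F(-\norm\mu)>\beta\,\E(\xi_1-\norm\psi)_+ .
\end{equation}
\end{proposition}

For Gaussian noise and $\norm\psi\ge\norm\mu$, condition~\eqref{eq:cond} holds as soon as $\lim m/p\le\norm\psi^2/(1+\norm\psi^2)$. For instance, at $\norm\mu=\norm\psi=2$, a minority four fifths the size of the majority cannot reach zero violation.

\paragraph{When the violation tends to one half.}
For equally strong features, a violation of $1/2$ corresponds to a classifier that is perfect on the majority and uninformative on the minority. This outcome is unavoidable exactly when the minority is exponentially rare in the following sense.

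\begin{proposition}[Informal; see Proposition~\ref{prop:half}]
For Gaussian noise and $\norm\mu=\norm\psi=M\to\infty$, we have $\EqOd^*\to1/2$ if and only if $\beta M^2e^{M^2}\to0$.
\end{proposition}

\section{Related Work}

The closest work is that of Ben-Dov et al.~\cite{bendov}, from which we take the question and the model. Their proof adapts the maximum-margin analysis of Chaudhuri et al.~\cite{chaudhuri}, and similar models of spurious features appear in~\cite{sagawa,nagarajan}. They also study errors in estimated counterfactual labels and how a representation can reduce them. Our lower bounds hold for any estimator or representation that the collective uses to choose its labels.

Hardt et al.~\cite{hardt} introduced ACA and bounded the critical mass for convex learners when the collective can supply a gradient-neutralizing distribution. Later work gives statistical guarantees against approximately Bayes-optimal classifiers, for one or several collectives~\cite{gauthier,battiloro}, and studies action at test time~\cite{bhange}.

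Characterizing attainable models by stationarity is standard in data poisoning~\cite{mei,koh}. Lu et al.~\cite{lu} derive a sharp budget for reaching a given parameter by injecting arbitrary points, and Costa et al.~\cite{costa} study globally optimal injections against logistic regression. El-Kabid and El-Mhamdi~\cite{elkabid} optimize label flips at each training step. In our problem the features are fixed, so the tails of the minority's own distribution determine the threshold.

Identity~\eqref{eq:loss} is an instance of the loss factorization of Patrini et al.~\cite{patrini}. The set of vectors $\zeta_f$ is a zonoid~\cite{koshevoy}, and Lemma~\ref{lem:flip} is a weak form of the known description of Gaussian lift zonoids; see~\cite{kulik}. What is new here, to our knowledge, is the solution of the resulting fairness problem.

\section{Conclusion}

In the Gaussian four-cluster model, the minority share and the relative strength of the spurious feature decide whether relabeling can make logistic regression fair. On one side of an explicit curve a few well-chosen flips give exact fairness, and on the other side no strategy does. On the curve itself $\Lambda=0$, and we do not determine whether the violation is exactly zero. Our analysis concerns unregularized logistic regression and takes the sample size to infinity before the separation. The strategies also use the model parameters, and it remains open how much data a collective needs to estimate them well enough.

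\begin{thebibliography}{99}
\bibitem{bendov} O.~Ben-Dov, S.~Samadi, A.~Sanyal and A.~\c{T}ifrea. Minority collective action for user-side fairness. arXiv:2508.15374, 2025.
\bibitem{hardt} M.~Hardt, E.~Mazumdar, C.~Mendler-D\"unner and T.~Zrnic. Algorithmic collective action in machine learning. ICML, 2023.
\bibitem{chaudhuri} K.~Chaudhuri, K.~Ahuja, M.~Arjovsky and D.~Lopez-Paz. Why does throwing away data improve worst-group error? ICML, 2023.
\bibitem{hps} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
\bibitem{kusner} M.~Kusner, J.~Loftus, C.~Russell and R.~Silva. Counterfactual fairness. NeurIPS, 2017.
\bibitem{sagawa} S.~Sagawa, A.~Raghunathan, P.~W.~Koh and P.~Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
\bibitem{nagarajan} V.~Nagarajan, A.~Andreassen and B.~Neyshabur. Understanding the failure modes of out-of-distribution generalization. ICLR, 2021.
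\bibitem{gauthier} E.~Gauthier, F.~Bach and M.~I.~Jordan. Statistical collusion by collectives on learning platforms. ICML, 2025.
\bibitem{battiloro} C.~Battiloro, P.~Greiner, D.~Rancati, B.~Nestor, O.~Amezgar and F.~Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.
\bibitem{bhange} M.~Bhange, U.~A\"ivodji and E.~Creager. Test-time collective action: Proxy-based perturbations for correcting algorithmic harms. arXiv:2605.27689, 2026.
\bibitem{mei} S.~Mei and X.~Zhu. Using machine teaching to identify optimal training-set attacks on machine learners. AAAI, 2015.
\bibitem{koh} P.~W.~Koh, J.~Steinhardt and P.~Liang. Stronger data poisoning attacks break data sanitization defenses. \emph{Machine Learning}, 2022.
\bibitem{lu} Y.~Lu, G.~Kamath and Y.~Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.
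\bibitem{costa} C.~M.~Costa, M.~E.~Pinheiro and M.~Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.
\bibitem{elkabid} A.~El-Kabid and E.-M.~El-Mhamdi. Approaching the harm of gradient attacks while only flipping labels. arXiv:2503.00140, 2025.
\bibitem{patrini} G.~Patrini, F.~Nielsen, R.~Nock and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML, 2016.
\bibitem{koshevoy} G.~Koshevoy and K.~Mosler. Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli}, 1998.
\bibitem{kulik} A.~M.~Kulik and T.~D.~Tymoshkevych. Lift zonoid and barycentric representation on a Banach space with a cylinder measure. arXiv:1211.2927, 2012.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)}, 1973.
\end{thebibliography}

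\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Residuals}

For a parameter $\theta$, define the mean residuals and the residual-weighted mean of $a$ by
\[
K_\pm=\E_\pm\,\sigma(-\theta\cdot\bar z),\qquad K=(1-\beta)K_++\beta K_-,\qquad \bar a=\frac{(1-\beta)K_+-\beta K_-}{K}.
\]
For $\beta>0$, the formula $\artanh s=\frac12\log\frac{1+s}{1-s}$ gives
\begin{equation}\label{eq:abar}
\artanh\bar a=\artanh\delta-\tfrac12\log(K_-/K_+).
\end{equation}

\begin{lemma}\label{lem:floor}
If $w=0$, then $K_\pm=1/2$. If $w\neq0$, $s\ge0$ and $\hat w\cdot(\mu+a\psi)\le s$, then $\Err_a\ge F(-s)$ and $K_a\ge F(-s)$.
\end{lemma}

\begin{proof}
The first claim follows from $\sigma(b)+\sigma(-b)=1$. The density of $\xi_1$ is even and nonincreasing on $[0,\infty)$, so $\Err_a\ge\frac12[F(-s-B)+F(-s+B)]\ge F(-s)$ for every $B$. If $W$ is an independent standard logistic variable, then $K_a$ is the expected error of the classifier $(w,b+W)$ on group $a$. It therefore obeys the same bound.
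\end{proof}

\subsection{Gaussian estimates}

In this subsection the noise is Gaussian. For $w\ne0$ define
\[
k(s)=\E\,\sigma\big(-\norm w(s+Z)\big),\qquad \eta(s)=-k'(s)/k(s)>0 .
\]
Integration by parts gives $\E[Z\sigma(-\norm w(s+Z))]=k'(s)$. Hence a cluster $(a,y)$ with margin $s$ has mean residual $k(s)$, and
\begin{equation}\label{eq:cell}
\E\big[\sigma(-\theta\cdot\bar z)\,z\mid a,y\big]=k(s)\big(\mu+a\psi-\eta(s)\hat w\big).
\end{equation}
Let $\bar\eta$ be the average of $\eta$ at the four margins, with each cluster weighted by its probability times its mean residual. Summing~\eqref{eq:cell} yields
\begin{equation}\label{eq:G}
G_w=K\big(\mu+\bar a\psi-\bar\eta\hat w\big).
\end{equation}
The next lemma holds for every value of $\norm w$, which is what lets us treat all relabelings together.

\begin{lemma}\label{lem:eta}
The function $\eta$ is nondecreasing and $1$-Lipschitz, and $\eta(s)\le1+\max\{s,0\}$. Furthermore,
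\begin{align}
k(s')\big(\eta(s')-\eta(s)\big)&\le k(s) &&\text{for } s\le s', \label{eq:dom}\\
\log k(s)&\ge-(s+1)\eta(s)+\tfrac12\eta(s)^2-\log2 &&\text{for } s\ge0. \label{eq:klow}
\end{align}
\end{lemma}

\begin{proof}
A convolution of log-concave functions is log-concave~\cite{prekopa}, so $k$ is log-concave and $\eta'\ge0$. The function $k(s)e^{s^2/2}=\int\sigma(-\norm w x)\varphi(x)e^{sx}\,dx$ is log-convex by H\"older's inequality, so $\eta'\le1$. Also $k(0)=1/2$ and $|k'(0)|\le\E Z_+<1/2$. Thus $\eta(0)<1$, which gives the bound on $\eta$.

Put $j=\eta(s')-\eta(s)\le s'-s$. On $[s'-j,s']$ we have $\eta(x)\ge j-(s'-x)$, so $\int_s^{s'}\eta\ge j^2/2$. Hence $jk(s')/k(s)\le je^{-j^2/2}\le1$, which is~\eqref{eq:dom}. Finally, for $s\ge0$,
\[
-\log(2k(s))=\int_0^s\eta\le\int_0^s\min\{\eta(s),1+x\}\,dx\le\int_0^{s+1}\min\{\eta(s),x\}\,dx=(s+1)\eta(s)-\tfrac12\eta(s)^2. \qedhere
\]
\end{proof}

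\begin{lemma}\label{lem:flip}
\textup{(i)} If $q=\E_-f>0$ and $\E_-[fz]=q(v+g)$, then $q\le e^{-\norm g^2/2}$.

\textup{(ii)} If $g\ne0$ and $0<q\le\Phi(-\norm g)$, there is a rule $f(z)=c\,\mathbf 1\{g\cdot(z-v)>\tau\norm g\}$ with $0<c\le q/\Phi(-\norm g)$, such that $\E_-f=q$ and $\E_-[fz]=q(v+g)$.
\end{lemma}

\begin{proof}
For (i), Jensen's inequality under the density $f/q$ gives
$qe^{\norm g^2}\le\E_-[fe^{g\cdot(z-v)}]\le e^{\norm g^2/2}$.
For (ii), choose $\tau$ with $\E[Z\mid Z>\tau]=\norm g$, and take $c=q/\Phi(-\tau)$. The bound on $c$ holds because $\tau<\norm g$.
\end{proof}

We also use Mills' inequalities $\frac{s}{1+s^2}\varphi(s)<\Phi(-s)<\frac1s\varphi(s)$ for $s>0$. They imply that, locally uniformly in $x$,
\begin{equation}\label{eq:mills}
\Phi(-M+x/M)/\Phi(-M)\to e^x\qquad(M\to\infty).
\end{equation}

\section{Theoretical Results and Proofs}

\subsection{From samples to the population}\label{ap:sample}

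The training set consists of the first $p$ terms of an i.i.d.\ majority sequence and the first $m=m(p)$ terms of an i.i.d.\ minority sequence. Let $n=p+m$, and suppose that $m/n\to\beta\in[0,1/2)$ as $p\to\infty$. Let $\cR_p$ be the set of minimizers of the empirical logistic loss under all $2^m$ labelings of the minority.

\begin{proposition}\label{prop:sample}
Each loss~\eqref{eq:loss} has a unique minimizer, and $\cR$ is compact. Almost surely, every labeling has an empirical minimizer for large $p$, and $\cR_p\to\cR$ in Hausdorff distance. If $w\ne0$ throughout $\cR$, then $\inf_{\cR_p}\EqOd\to\EqOd^*$ almost surely. If members flip independently according to a fixed $f$, the empirical minimizers converge almost surely to $\theta_f$.
\end{proposition}

\begin{proof}
For every $\theta\neq0$, the event $\theta\cdot\bar z<0$ has positive probability in the majority. Hence $L$ is strictly convex, and $H(\theta)=(1-\beta)\E_+(-\theta\cdot\bar z)_+\ge c\norm\theta$ for some $c>0$. Every relabeled loss is at least $H$ and equals $\log2$ at the origin. So it has a unique minimizer, of norm at most $(\log2)/c$.

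The set $\cZ=\{\zeta_f\}$ is convex, and it is compact by weak-$*$ compactness of $\{0\le f\le1\}$. Its support function is $\beta\E_-(\theta\cdot\bar z)_+$. Since $G$ is continuous, the bounded set $\cR=G^{-1}(\cZ)$ is compact.

Flipping a set $S$ of minority points adds $\theta\cdot n^{-1}\sum_{i\in S}\bar z_i$ to the empirical loss. Let $\cZ_p$ be the set of the vectors $n^{-1}\sum_{i\in S}\bar z_i$. Its support function is $n^{-1}\sum_{i:a_i=-1}(\theta\cdot\bar z_i)_+$. Finite convex functions that converge on a dense set converge locally uniformly. By the strong law, this support function and the empirical versions of $L$ and $H$ therefore converge locally uniformly, almost surely. Consequently $\operatorname{conv}\cZ_p\to\cZ$ in Hausdorff distance. Also, for large $p$, minimizers exist for all labelings and lie in one fixed ball.

For $\zeta\in\operatorname{conv}\cZ_p$, a vertex of the polytope $\{f\in[0,1]^m:\sum_if_i\bar z_i=n\zeta\}$ has at most $d+1$ fractional coordinates, as in the Shapley--Folkman lemma. Rounding them moves $\zeta$ by at most $(d+1)\max_i\norm{\bar z_i}/n$. This tends to zero almost surely because $\E\norm\xi<\infty$. Thus $\cZ_p\to\cZ$.

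If $\zeta_p\in\cZ_p$ converges to $\zeta$ along a subsequence, the corresponding losses converge locally uniformly to $L(\theta)+\theta\cdot\zeta$. Their minimizers then converge to its unique minimizer. So every limit point of a sequence $\theta_p\in\cR_p$ lies in $\cR$, and every point of $\cR$ is the limit of such a sequence. With compactness, this proves Hausdorff convergence. The last two claims follow from continuity of $\EqOd$ on $\{w\neq0\}$ and from the strong law for $\zeta_f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

All limits are taken as $M\to\infty$, and none of the estimates depends on $d$.

\subsubsection*{The classifier without collective action}

The loss $L$ is even in $b$, so $\theta_0$ has $b=0$. It has $w\ne0$ because $G_w(0)=(\mu+\delta\psi)/2\neq0$. Thus $K_a=k(A+a\Delta)$, and \eqref{eq:G} and \eqref{eq:abar} give
\begin{equation}\label{eq:base}
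\bar\eta\hat w=\mu+\bar a\psi,\qquad \artanh\delta-\artanh\bar a=\frac12\int_{A-\Delta}^{A+\Delta}\eta .
\end{equation}
The first equation shows that $\bar\eta=M\sqrt{1+\gamma^2\bar a^2}$, $A=M^2/\bar\eta$ and $\Delta=\bar a\gamma^2M^2/\bar\eta$. If $\bar a\le0$, the second equation would have a positive left side and a nonpositive right side. So $\bar a>0$ and $\Delta>0$, for every $M$ and every $\beta\in(0,1/2)$.

Since $\eta(A+\Delta)\ge\bar\eta\ge M$ and $\eta$ is $1$-Lipschitz, the integral is at least $(M-1)\min\{2\Delta,1\}$. It is also at most $2\artanh\delta$. Hence $\Delta=O(1/M)$ and $\bar a=O(M^{-2})$, and both $A$ and $\bar\eta$ equal $M+O(M^{-3})$. On the interval of integration $\eta=\bar\eta+O(\Delta)$, so~\eqref{eq:base} yields $M\Delta\to\artanh\delta$. By \eqref{eq:eqod} and~\eqref{eq:mills},
\begin{equation}\label{eq:baseline}
\frac{\EqOd_0}{\Phi(-M)}\to2\sinh(\artanh\delta)=\frac{1-2\beta}{\sqrt{\beta(1-\beta)}}.
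\end{equation}

\subsubsection*{The lower bound for all relabelings}

Choose any relabeling $f$ for each $M$, and let $\theta=\theta_f$.

\paragraph{Step 1: the majority is classified accurately.}
Abbreviate $\sigma(-\theta\cdot\bar z)$ to $\sigma$. The $w$-part of~\eqref{eq:stat} reads
\begin{equation}\label{eq:stat2}
(1-\beta)\E_+[\sigma z]=\beta\,\E_-[(f-\sigma)z].
\end{equation}
There is a unit vector $e$ in the span of $\mu,\psi$ with $e\cdot v=0$ and $e\cdot u=2\gamma M/\sqrt{1+\gamma^2}$. Taking the inner product of~\eqref{eq:stat2} with $e$ and using $|f-\sigma|\le1$ gives $(1-\beta)K_+\,e\cdot u\le\E|Z|$. Thus $K_+=O(1/M)$ uniformly in $f$. By Lemma~\ref{lem:floor}, $w\ne0$ throughout $\cR$ for large $M$. Also $\Err_+\le2K_+\to0$.

\paragraph{Step 2: reduction to the size of $\Delta$.}
Suppose that $\EqOd(\theta)/\Phi(-M)\to V<\infty$ along a subsequence. It suffices to show that $V\ge2\sinh\Lambda$, and we pass to further subsequences freely. By~\eqref{eq:eqod}, $\Err_-\to0$ as well. Hence the smallest margin $A-|\Delta|-|B|$ tends to infinity. The density $\varphi$ is convex and decreasing on $[1,\infty)$, and $A\le M$, so
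\[
\EqOd(\theta)=\int_{-|\Delta|}^{|\Delta|}\frac12\sum_y\varphi(A+yB+x)\,dx
\ge\int_{-|\Delta|}^{|\Delta|}\varphi(A+x)\,dx
\ge\Phi(-M+|\Delta|)-\Phi(-M-|\Delta|).
\]
By~\eqref{eq:mills}, $M\Delta$ is bounded. We may assume that $M\Delta\to\omega$, and then $V\ge2\sinh|\omega|$. The second integral is at least $|\Delta|\varphi(A)$. If $\omega\ne0$, this gives $\varphi(A)=O(\varphi(M))$, so
\begin{equation}\label{eq:aligned}
\omega\ne0\quad\Longrightarrow\quad A/M\to1 .
\end{equation}
It remains to prove that $|\omega|\ge\Lambda$.

\paragraph{Step 3: the intercept does not affect the balance between the groups.}
Let $s_0=A-|B|$ and $s_1=A+|B|$, and write $k_i=k(s_i)$ and $\eta_i=\eta(s_i)$. We have $0\le s_0\le M$ and $s_1\le2M$. So $\eta_0\le M+1$ and $\eta_1\le2M+1$, and we may assume that $\eta_0/M\to\chi\in[0,1]$.

The four margins are $s_i+a\Delta$. Since $\eta$ is $1$-Lipschitz,
\[
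k(s_i+a\Delta)=k_i\exp\big(-a\Delta\eta_i+O(\Delta^2)\big),\qquad \eta(s_i+a\Delta)=\eta_i+O(|\Delta|).
\]
Here $\Delta\eta_i=O(1)$. Moreover $k_1\le k_0$, and $k_1(\eta_1-\eta_0)\le k_0$ by~\eqref{eq:dom}. It follows that
\begin{equation}\label{eq:K}
K=\Theta(k_0),\qquad \bar\eta=\eta_0+O(1),
\end{equation}
and that $k_1|e^{-a\Delta\eta_1}-e^{-a\Delta\eta_0}|=O(|\Delta|k_0)$. Therefore $K_a=(1+o(1))\frac{k_0+k_1}2e^{-a\omega\chi}$. By~\eqref{eq:abar}, $\bar a$ converges to the number $\nu$ given by
\begin{equation}\label{eq:nu}
\artanh\nu=\artanh\delta-\omega\chi .
\end{equation}
If $\nu\le0$, then $|\omega|\ge\artanh\delta\ge\Lambda$, because $(0,0)\in\cC$. From now on assume $\nu>0$.

\paragraph{Step 4: the minority must contain enough points to flip.}
Put $T=\mu-\bar\eta\hat w$, so that $G_w=K(T+\bar a\psi)$. Then
\begin{equation}\label{eq:T}
\norm T^2=M^2-2A\bar\eta+\bar\eta^2,\qquad T\cdot\psi=-\bar\eta\Delta=O(1),
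\end{equation}
and we may assume that $\norm T/M\to t$. Combining \eqref{eq:klow}, \eqref{eq:K} and $s_0\le A$ gives
\begin{equation}\label{eq:Klow}
-2\log K\le2A\eta_0-\eta_0^2+O(M)=M^2-\norm T^2+O(M).
\end{equation}
Since $\nu>0$, we have $G_w\cdot\psi>0$ for large $M$. So $q=\E_-f$ is positive. Set $\lambda_M=K/(\beta q)$. By~\eqref{eq:stat}, $\E_-[fz]=q\lambda_M(T+\bar a\psi)$. Lemma~\ref{lem:flip}(i) and~\eqref{eq:Klow} imply
\begin{equation}\label{eq:key}
\norm{\lambda_M(T+\bar a\psi)-\mu+\psi}^2\le-2\log q\le2\log\lambda_M+M^2-\norm T^2+O(M).
\end{equation}
The component of the vector on the left along $\psi/\norm\psi$ is $\gamma M\big(1+\lambda_M(\nu+o(1))\big)$. Hence~\eqref{eq:key} forces $\lambda_M$ to be bounded, and we may assume that $\lambda_M\to\lambda\ge0$. The component orthogonal to $\psi$ has norm at least $M(|1-\lambda t|-o(1))$, by~\eqref{eq:T} and the triangle inequality. Dividing~\eqref{eq:key} by $M^2$ and taking limits gives
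\[
\gamma^2(1+\lambda\nu)^2+(1-\lambda t)^2\le1-t^2 .
\]
This is~\eqref{eq:feas}, and it forces $\lambda>0$ and $0<t<1$.

If $\nu\ge\delta$, then $(\delta,t)\in\cC$, so $\Lambda=0$ and there is nothing to prove. Otherwise $(\nu,t)\in\cC$, and $\omega>0$ by~\eqref{eq:nu}. Then \eqref{eq:aligned}, \eqref{eq:K} and~\eqref{eq:T} give $t=1-\chi$. Hence
\[
\omega=\frac{\artanh\delta-\artanh\nu}{1-t}\ge\Lambda .
\]
We have shown that $\liminf\EqOd^*/\Phi(-M)\ge2\sinh\Lambda$.

\subsubsection*{A matching relabeling}

By~\eqref{eq:baseline}, the rule $f=0$ attains the value associated with $(0,0)\in\cC$. For any other pair in $\cC$, an arbitrarily small decrease of $\nu$ makes~\eqref{eq:feas} strict. It is therefore enough to treat $(\nu,t)\in(0,\delta]\times(0,1)$ and $\lambda>0$ that satisfy~\eqref{eq:feas} strictly. For a constant $b$, consider the target $\theta=(w,b)$ with
\[
w=(1-t)\mu+j\,\frac{\psi}{\norm\psi^2},\qquad j=\artanh\delta-\artanh\nu .
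\]
Using $\sigma(-s)=e^{-s}\sigma(s)$ and completing the square, we obtain
\[
\E\big[\sigma(-\theta\cdot\bar z)\,(1,z)\mid a,y\big]
=e^{-w\cdot(\mu+a\psi)-yb+\norm w^2/2}\;\E\big[\sigma(w\cdot z'+yb)\,(1,z')\big],
\]
where $z'\sim N(\mu+a\psi-w,I_d)$. The variable $w\cdot z'$ has mean $t(1-t)M^2+O(1)$ and standard deviation $O(M)$. So $\E\,\sigma(w\cdot z'+yb)\to1$, and the cluster $(a,y)$ has mean residual
\[
(1+o(1))\exp\big(-\tfrac12(1-t^2)M^2-aj-yb\big).
\]
Its residual-weighted mean of $z$ is $\mu+a\psi-w+O(1)$, because $\norm{\E[U\xi]}\le1$ for every random variable $U\in[0,1]$. By~\eqref{eq:abar}, $\bar a\to\nu$. Summing over the clusters gives
\begin{equation}\label{eq:target}
K=\Theta\big(e^{-(1-t^2)M^2/2}\big),\qquad G_w/K=t\mu+\nu\psi+o(M),\qquad G_b/K\to-\tanh b .
\end{equation}
For any sequence $\lambda_M\to\lambda$, put
\[
q=\frac{K}{\beta\lambda_M},\qquad g=\lambda_M\frac{G_w}K-v=(\lambda t-1)\mu+(1+\lambda\nu)\psi+o(M).
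\]
Then $\beta q(v+g)=G_w$ exactly. Strictness in~\eqref{eq:feas} says that $\lim\norm g^2/M^2<1-t^2$, and therefore
\begin{equation}\label{eq:room}
q/\Phi(-\norm g)=e^{-\Omega(M^2)}.
\end{equation}

Take $b=0$ and $\lambda_M=\lambda$, and let $f(z)$ be the rule of Lemma~\ref{lem:flip}(ii) for $q$ and $g$. Then $\beta\E_-[fz]=G_w$. Since $y$ is independent of $z$, we also have $\beta\E_-[fy]=0=G_b$. So $\theta_f=\theta$ by~\eqref{eq:stat}. This classifier has $B=0$, $A=M+O(M^{-3})$ and $M\Delta\to j/(1-t)$. By~\eqref{eq:mills}, $\EqOd(\theta)/\Phi(-M)\to2\sinh(j/(1-t))$. Taking the infimum over pairs completes the proof of~\eqref{eq:limits}.

\subsubsection*{The threshold}

The minimum over $t$ of $(1-\lambda t)^2+t^2$ is $1/(1+\lambda^2)$, attained at $t=\lambda/(1+\lambda^2)$. For this $t$, inequality~\eqref{eq:feas} becomes $\gamma^2(1+\lambda\nu)^2(1+\lambda^{-2})\le1$. By H\"older's inequality,
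\[
(1+\lambda\nu)^2(1+\lambda^{-2})\ge(1+\nu^{2/3})^3,
\]
with equality at $\lambda=\nu^{-1/3}$. Thus $\nu\in(0,\delta]$ occurs in $\cC$ if and only if $\gamma^{2/3}(1+\nu^{2/3})\le1$.

If $\gamma\ge1$, then $\cC=\{(0,0)\}$ and $\Lambda=\artanh\delta$, which proves (a). Under the hypothesis of (b), every pair in $\cC$ has $\nu\le(\gamma^{-2/3}-1)_+^{3/2}<\delta$, which proves (b).

Under the hypothesis of (c), the values $\nu=\delta$, $\lambda=\delta^{-1/3}$ and $t=\lambda/(1+\lambda^2)$ satisfy~\eqref{eq:feas} strictly. Here $j=0$, so the construction above gives exactly $\theta_f=((1-t)\mu,0)$.

For the one-sided rule keep this $w$, but take $b=\artanh(\delta^{1/3})$ and $\lambda_M=-K/G_b$. By~\eqref{eq:target}, $\lambda_M\to\lambda$. By~\eqref{eq:room}, Lemma~\ref{lem:flip}(ii) applies to $2q$ and $g$, and gives a rule $f_0$. Put $f(z,y)=\mathbf 1\{y=-1\}f_0(z)$. Then
\[
\beta\E_-[fz]=\beta q(v+g)=G_w,\qquad \beta\E_-[fy]=-\beta q=G_b .
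\]
So $\theta_f=((1-t)\mu,b)$. This classifier has zero violation, and its error is $O(\Phi(-M))$ by~\eqref{eq:mills}. For both rules, the bound on the flip probabilities follows from~\eqref{eq:room}. \qed

\subsection{Impossibility at fixed separation}\label{ap:general}

\begin{proposition}\label{prop:general}
Fix $\mu,\psi$ and any noise satisfying Assumption~\ref{as:noise}, and sample as in Appendix~\ref{ap:sample}.
\begin{enumerate}
\item[(i)] If $m/p\to0$, there is $c>0$ such that, almost surely and uniformly over all relabelings, the empirical minimizers converge to $(cu,0)$. Their violations converge to
\[
F\Big(\frac{\norm\psi^2-\norm\mu^2}{\norm u}\Big)-F(-\norm u),
\]
which is $\frac12-F(-\norm u)$ when $\norm\mu=\norm\psi$.
\item[(ii)] If $\beta>0$, the weight vector of $\theta_0$ is not a multiple of $u$.
\item[(iii)] If \eqref{eq:cond} holds, then $\inf_{\cR_p}\EqOd\to\EqOd^*>0$ almost surely. For Gaussian noise, \eqref{eq:cond} holds if $\norm\psi\ge\norm\mu$ and $\beta/(1-\beta)\le\norm\psi^2/(1+\norm\psi^2)$.
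\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $\beta=0$ we have $\cR=\{\theta_0\}$. The loss is even in $b$ and invariant under orthogonal maps of $w$ that fix $u$. By uniqueness, $\theta_0=(cu,0)$. The derivative of $c\mapsto L(cu,0)$ at zero is $-\norm u^2/2$, so $c>0$. Now apply Proposition~\ref{prop:sample} and~\eqref{eq:eqod}.

(ii) Suppose that $w$ is a multiple of $u$. By symmetry of the noise, the component of $G_w$ orthogonal to $u$ is $\beta K_-$ times that of $v$. This is nonzero, whereas $G(\theta_0)=0$.

(iii) Suppose that $\theta_f$ has $w\cdot\psi=0$, and let $\hat\psi=\psi/\norm\psi$. Then $K_+=K_-=K$, and $K\ge F(-\norm\mu)$ by Lemma~\ref{lem:floor}. Reflecting the noise coordinate along $\psi$ leaves the residual unchanged, so this coordinate contributes nothing to $G_w\cdot\hat\psi$. Hence~\eqref{eq:stat} gives
\begin{equation}\label{eq:cert}
\delta\norm\psi K=G_w\cdot\hat\psi=\beta\,\E_-[f\,z\cdot\hat\psi]\le\beta\,\E(\xi_1-\norm\psi)_+ .
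\end{equation}
This contradicts~\eqref{eq:cond}. So $w\cdot\psi\ne0$ on the compact set $\cR$, and $\EqOd$ is continuous and positive there. Proposition~\ref{prop:sample} gives the convergence.

For Gaussian noise and $P=\norm\psi\ge\norm\mu$, Mills' inequality gives $\E(Z-P)_+=\varphi(P)-P\Phi(-P)<\Phi(-\norm\mu)/P$. Thus $(1-2\beta)P^2\ge\beta$ implies~\eqref{eq:cond}, and this is the stated condition.
\end{proof}

Equation~\eqref{eq:cert} also proves the claim about RB-prob in Section~\ref{sec:main}. For Gaussian noise the majority's posterior is $\sigma(2u\cdot x)$. Flipping the highest-ranked negative members of a random collective gives a rule $f$ that is nonincreasing in the coordinate $z\cdot\hat\psi$. In the minority this coordinate has negative mean and is independent of the others. So $\E_-[f\,z\cdot\hat\psi]\le0$, whereas zero violation requires this quantity to be positive.

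\subsection{When the violation tends to one half}

\begin{proposition}\label{prop:half}
Let the noise be Gaussian, $\norm\mu=\norm\psi=M$ and $\beta\in(0,1/2)$. Put $s=\sqrt2M$, $\kappa=\beta/(1-\beta)$ and $\varepsilon=\kappa(s+1)/\Phi(-s)$. If $M\ge3$ and $\varepsilon\le1$, then every $\theta\in\cR$ has $w\neq0$ and
\begin{equation}\label{eq:half}
\big|\EqOd(\theta)-\tfrac12\big|\le\varepsilon+\Phi(3-s).
\end{equation}
If $M\to\infty$ and $\beta=\beta(M)$, then $\EqOd^*\to1/2$ if and only if $\beta M^2e^{M^2}\to0$.
\end{proposition}

\begin{proof}
Here $u\perp v$ and $\norm u=\norm v=s$. Testing~\eqref{eq:stat2} against unit vectors gives
\[
\norm{\E_+[\sigma z]}\le\kappa(s+1)=\varepsilon\Phi(-s).
\]
If $w=0$, the left side equals $s/2$, which is impossible. Let $\bar\eta_+$ be the residual-weighted average of $\eta$ at the two majority margins. By~\eqref{eq:cell}, $\E_+[\sigma z]=K_+(u-\bar\eta_+\hat w)$, and $K_+\ge\Phi(-s)$ by Lemma~\ref{lem:floor}. Hence $\norm{u-\bar\eta_+\hat w}\le\varepsilon$.

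It follows that $\bar\eta_+\ge s-1$ and $|\hat w\cdot v|\le\varepsilon s/(s-1)\le2\varepsilon$. Since $\Err_-=\frac12\sum_y\Phi(-\hat w\cdot v-yB)$ and $\varphi\le1/2$, we get $|\Err_--\frac12|\le\varepsilon$. If $s_0$ is the smaller majority margin, Lemma~\ref{lem:eta} gives $\bar\eta_+\le\eta(s_0)+1\le2+\max\{s_0,0\}$. So $s_0\ge s-3$ and $\Err_+\le\Phi(3-s)$. This proves~\eqref{eq:half}. As $\varepsilon=\Theta(\beta M^2e^{M^2})$, it also proves that the condition on $\beta$ is sufficient.

Conversely, suppose that $\EqOd^*\to1/2$. Consider $\theta_0$, which has $b=0$, and put $s_+=\hat w\cdot u$ and $s_-=\hat w\cdot v$. By~\eqref{eq:base}, $\hat w$ is a positive multiple of $(1+\bar a)u+(1-\bar a)v$, with $0<\bar a<1$. Therefore
\[
0<s_-<s_+,\qquad s_+^2+s_-^2=s^2,\qquad \frac{s_-}{s_+}=\frac{\kappa K_-}{K_+}.
\]
Since $\EqOd^*\le\EqOd_0\le\Phi(-s_-)$, we have $s_-\to0$. Then $s_+/s\to1$ and $K_-\ge\Phi(-s_-)\to1/2$, so $\kappa s=o(K_+)$.

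We bound $K_+$ by comparing $\theta_0$ with $(2u,0)$. Since $\sigma(-x)\le\ell(x)$,
\[
K_+\le\frac{L(\theta_0)}{1-\beta}\le\frac{L(2u,0)}{1-\beta}=\E\,\ell\big(2s(s+Z)\big)+\kappa\,\E\,\ell(2sZ).
\]
The first term is at most $\varphi(s)\int\ell(2sx)e^{sx}\,dx=O(\varphi(s)/s)$. The second is at most $\kappa(1+s)=o(K_+)$. Hence $K_+=O(\varphi(s)/s)$, and $\kappa s^2/\varphi(s)\to0$. This is equivalent to $\beta M^2e^{M^2}\to0$.
\end{proof}

\end{document}
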